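Claude

*Autonomous unpublished manuscript*

Article

# The Number of Regularization Steps for Typical Linear Copositive Problems: An Upper Bound Theorem for Immobile Indices

**Abstract:** In this paper, we ask how many iterations the regularization algorithm RLCoP-1 of Kostyukova and Tchemisova needs for a linear copositive problem with $n$ variables and matrices of order $p$. The worst case is exponential in $p$. Since the feasible problems violating the Slater condition lie in a hypersurface of the data space, we study the best bound on the length of a shortest run that holds outside a set of codimension two. For fixed $n\ge5$ and $p\to\infty$, this bound equals $\beta p^q/((n+2)\,q!)+O(p^{q-1})$, where $q=\lfloor(\sqrt{8n+9}-3)/4\rfloor$ and $\beta\in\{1,2,3,4\}$ is explicit. For $n\le4$, it is at most two. The proof rests on bounds for the zero set of a copositive matrix in terms of the dimension $k$ of its conjugate face. In particular, the number of maximal convex subsets of the zero set is at most the $k$-th positive integer with at most two binary ones, and this bound is attained for large $p$.

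## 1. Introduction

Linear *copositive programming* (CoP) deals with the minimization of a linear function under the requirement that an affine matrix function be non-negative, as a quadratic form, on the non-negative orthant. A survey can be found in [1]. When the Slater condition fails, the usual optimality conditions and strong duality may fail too, and the problem has to be *regularized*. The general tool for this is facial reduction [2,3].

Kostyukova and Tchemisova [4,5] developed a more explicit approach for CoP. Their algorithms collect *immobile indices*, that is, indices of the constraints that are active at every feasible point. For a problem with $n$ variables, an iteration of the algorithm RLCoP-1 from [5] adds at most $n+2$ indices. If the problem is feasible, the final list contains every vertex of the convex hull of the immobile index set. Finite termination is shown in [5], but the number of iterations is not estimated. In [4], a bound is given for a compressed scheme, and it is remarked that a modification with at most $2n$ iterations is possible. These bounds do not tell us how many indices have to be generated.

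This leads to the following question: *how many iterations are needed for a typical problem that requires regularization?*

To answer it, one has to count the minimal zeros of a copositive matrix $A$ of order $p$. Their supports form an antichain [6], which gives the bound $\binom{p}{\lfloor p/2\rfloor}$. The whole normalized zero set is a union of polytopes indexed by the maximal cliques of a graph [7]. The dimension $\kappa(A)$ of the face of the completely positive cone exposed by $A$ was used in [8,9] to bound the cp-rank from below. Generic rank bounds for semidefinite problems are given in [10], and generic properties of conic problems are studied in [11]. We are not aware of earlier sharp bounds on the number of these polytopes, or of minimal zeros, in terms of $\kappa(A)$.

In this paper, we obtain such bounds and apply them to the algorithm. First, we find the exact maximum, over all orders $p$, of the number of polytopes for each value of $\kappa(A)$ (Theorem 1 and Corollary 1). Second, we determine the maximal number of minimal zeros under the condition $\kappa(A)\le k$. The result is asymptotically exact for fixed $k$, and exact up to the factor $10/3$ whenever $p\ge4\sqrt{2k}$ (Theorem 2). For positive semidefinite matrices, this counting problem is solved by McMullen's upper bound theorem [12]. Third, we show that the extremal zero sets occur in typical irregular problems. This gives matching upper and lower bounds on the number of iterations (Theorems 3 and 4).

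Several ideas come from elsewhere. Theorem 1 is an inequality of the type predicted by the Eisenbud–Green–Harris conjecture [13]. That conjecture was proved for products of linear forms in [14], and a proof in characteristic zero is announced in [15]. We use neither result, but, as in [14], our induction rests on the classical splitting along a linear form. The sequence in our bound also governs the ranks of quadratic polynomials on subsets of the Boolean cube [16]. The extremal matrices use Burer's encoding of binary variables [17], and the dimension counts use an estimate of Anderson and Klee [18].

Section 2 introduces the notation. Zero sets are studied in Section 3, and the algorithm in Section 4. Conclusions are drawn in Section 5, and the technical proofs are collected in Appendix A.

## 2. Problem Setting, Notation, and Auxiliary Results

Let $p\ge2$, $n\ge1$, $P:=\{1,\dots,p\}$, and $N:=p(p+1)/2$. The space $\mathcal S^p$ of symmetric matrices carries the inner product $A\bullet B:=\operatorname{trace}(AB)$. Put

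$$T:=\Big\{t\in\mathbb R^p_+:\sum_{l\in P}t_l=1\Big\},\qquad \mathcal{COP}^p:=\{A\in\mathcal S^p:t^\top At\ge0\ \ \forall t\in T\}.$$

The completely positive cone $\mathcal{CP}^p$ is generated by the matrices $tt^\top$, $t\in T$. The support of $t\in T$ is $P_+(t):=\{l\in P:t_l>0\}$.

We study the problem

$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad\mathcal A(x):=A_0+\sum_{j=1}^nx_jA_j\in\mathcal{COP}^p,\tag{1}$$

with feasible set $X$. We call it *irregular* if $X\ne\emptyset$ and no $\mathcal A(x)$ lies in the interior of $\mathcal{COP}^p$. For $z=(y_0,\dots,y_n)$, set $\mathcal B(z):=\sum_{j=0}^ny_jA_j$ and, following [5],

$$\mathcal Z:=\{z:\mathcal B(z)\in\mathcal{COP}^p,\ y_0\ge0\},\qquad T_{im}:=\{t\in T:t^\top\mathcal B(z)t=0\ \ \forall z\in\mathcal Z\}.$$

If $X\neq\emptyset$, then $T_{im}$ is the set of normalized immobile indices of (1) ([5], Proposition 2).

The vector $c$ plays no role in regularization, so we identify a problem with its data $(A_0,\dots,A_n)$. The data space has dimension $(n+1)N$. We use two standard facts about semialgebraic sets [19]: they are preserved by first-order definitions, and a semialgebraic set whose fibers over a base of dimension $a$ all have dimension $b$ has dimension $a+b$.

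Adding a positive multiple of the identity to $A_0$ turns a feasible problem into a strictly feasible one. Hence, each line in this direction contains at most one irregular problem, and the irregular problems have codimension at least one. For this reason, a statement about *typical* irregular problems will be allowed to fail only on a set of codimension at least two.

For $A\in\mathcal{COP}^p$, denote

$$T(A):=\{t\in T:t^\top At=0\},\qquad \mathcal N(A):=\{Y\in\mathcal{CP}^p:A\bullet Y=0\},\qquad\kappa(A):=\dim\mathcal N(A).$$

The *conjugate face* $\mathcal N(A)$ is generated by the matrices $\tau\tau^\top$, $\tau\in T(A)$. Notice that

$$T_{im}=T(\mathcal B(\bar z))\quad\text{for every }\bar z\in\operatorname{relint}\mathcal Z.\tag{2}$$

The maximal non-empty convex subsets of $T(A)$ will be called its *pieces*. A zero $\tau\in T(A)$ is *minimal* if no other $t\in T(A)$ satisfies $P_+(t)\subset P_+(\tau)$. The following facts are known [6,7]. A short proof is included in Appendix A.1.

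**Lemma 1.** *Let $A\in\mathcal{COP}^p$.*

(i) *If $\tau\in T(A)$, then $A\tau\ge0$ and $(A\tau)_l=0$ for $l\in P_+(\tau)$.*

(ii) *There are finitely many pieces, and they cover $T(A)$. For each piece $Q$, there is $S\subset P$ such that*

$$Q=\{t\in T(A):P_+(t)\subset S\}=\{t\in T:\ t_l=0\ \forall l\notin S,\ \ (At)_l=0\ \forall l\in S\}.\tag{3}$$

(iii) *For distinct pieces $Q$ and $Q'$, there is $l\in P$ such that $t_l\not\equiv0$ on $Q$ and $(At)_l\not\equiv0$ on $Q'$.*

(iv) *The minimal zeros, the vertices of the pieces, and the vertices of $\operatorname{conv}T(A)$ are the same points.*

By (3), each piece is a polytope with at most $p$ facets. For $0\le j<p$, define $\Phi(p,j)$ by

$$\Phi(p,2i):=\frac{p}{p-i}\binom{p-i}{i},\qquad\Phi(p,2i+1):=2\binom{p-i-1}{i}.\tag{4}$$

By the upper bound theorem [12], among the $j$-dimensional polytopes with at most $p$ facets, there is a simple one that has the largest number of faces of every dimension, and it has $\Phi(p,j)$ vertices. A vertex of a simple $j$-polytope lies in $2^j$ faces. Therefore,

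$$\text{a piece of dimension } j \text{ has at most }\Phi(p,j)\text{ vertices and at most }2^j\Phi(p,j)\text{ non-empty faces.}\tag{5}$$

Finally, let $f(1)<f(2)<\dots$ be the positive integers with at most two ones in their binary expansion:

$$1,\ 2,\ 3,\ 4,\ 5,\ 6,\ 8,\ 9,\ 10,\ 12,\ 16,\ 17,\dots$$

Explicitly, for integers $0\le b\le a$,

$$f\Big(\tbinom{a+1}{2}+1\Big)=2^a,\qquad f\Big(\tbinom{a+1}{2}+2+b\Big)=2^a+2^b.\tag{6}$$

Thus, $\log_2f(k)=\sqrt{2k}+O(1)$. The next lemma is proved in Appendix A.2.

**Lemma 2.** *For all integers $k,h\ge1$, it holds that $f(k+h)\ge f(k)+\min\{f(k),2^{h-1}\}$.*

## 3. Bounds for the Set of Normalized Zeros

In this section, we bound the size of $T(A)$ in terms of $\kappa(A)$. We begin with an inequality in which the order $p$ does not appear.

**Theorem 1.** *Let $A\in\mathcal{COP}^p$, let $j\ge0$ be an integer, and let $\mathcal Q$ be a non-empty family of pieces of $T(A)$, each of dimension at least $j$. Then*

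$$\sum_{Q\in\mathcal Q}2^{\dim Q}\le f(\kappa(A)-j).\tag{7}$$

**Proof.** Denote the sum in (7) by $w(\mathcal Q)$. Restrict the linear and the quadratic forms on $\mathbb R^p$ to the union of the pieces in $\mathcal Q$. Let $h_1(\mathcal Q)$ and $h_2(\mathcal Q)$ be the dimensions of the two resulting spaces of functions. Since $h_2(\mathcal Q)\le\kappa(A)$, it suffices to prove

$$w(\mathcal Q)\le2^{h_1(\mathcal Q)-1},\qquad w(\mathcal Q)\le f(h_2(\mathcal Q)-j).\tag{8}$$

We use induction on $|\mathcal Q|$. For a single piece of dimension $i\ge j$, we have $h_1=i+1$ and $h_2=\binom{i+2}{2}$. Then $h_2-j\ge\binom{i+1}{2}+1$, and (8) follows from (6).

Let $|\mathcal Q|\ge2$. Choose $l$ by applying Lemma 1(iii) to two members of $\mathcal Q$. Consider the subfamily of pieces on which $t_l\not\equiv0$, and the subfamily on which $(At)_l\not\equiv0$. Both are non-empty, and they are disjoint by (3). Let $\mathcal Q_1$ be one of them with the smaller value of $w$, and let $\ell$ be the corresponding linear form. Set $\mathcal Q_0:=\mathcal Q\setminus\mathcal Q_1$. Then $\ell$ vanishes on all pieces in $\mathcal Q_0$, and

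$$0<w(\mathcal Q_1)\le w(\mathcal Q_0).\tag{9}$$

Restriction from $\mathcal Q$ to $\mathcal Q_0$ annihilates the non-zero function $\ell$ and every product $\ell\ell'$ with $\ell'$ linear. Suppose that $\ell\ell'$ vanishes on a piece $Q\in\mathcal Q_1$. Since $\ell\ne0$ on a dense subset of the convex set $Q$, the form $\ell'$ vanishes on $Q$. Hence, these products span a space of dimension at least $h_1(\mathcal Q_1)$, and

$$h_1(\mathcal Q)\ge h_1(\mathcal Q_0)+1,\qquad h_2(\mathcal Q)\ge h_2(\mathcal Q_0)+h_1(\mathcal Q_1).\tag{10}$$

From (9), (10), and the induction hypothesis, we get $w(\mathcal Q)\le2w(\mathcal Q_0)\le2^{h_1(\mathcal Q)-1}$.

Now put $k:=h_2(\mathcal Q_0)-j$ and $h:=h_1(\mathcal Q_1)$. The induction hypothesis and (9) give

$$w(\mathcal Q_0)\le f(k),\qquad w(\mathcal Q_1)\le\min\{f(k),2^{h-1}\}.$$

By Lemma 2 and (10), $w(\mathcal Q)\le f(k+h)\le f(h_2(\mathcal Q)-j)$. This proves (8). $\square$

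The following proposition supplies all our lower bounds. It is proved in Appendix A.3. For a graph $G$, let $\iota(G)$ be the number of its independent sets, including the empty one.

**Proposition 1.** *Let $j\ge0$, let $G$ be a graph with $\nu\ge0$ vertices and edge set $E(G)$, and let $p\ge2\nu+j+1$. Put*

$$k(j,G):=\binom{j+\nu+2}{2}-\nu-|E(G)|.$$

*There is a semialgebraic set $\mathcal M(j,G)\subset\mathcal{COP}^p$ of dimension $N-k(j,G)$ such that every $A\in\mathcal M(j,G)$ has the following properties:*

(i) *$\kappa(A)=k(j,G)$;*

(ii) *$T(A)$ is a disjoint union of $\iota(G)$ polytopes of dimension $j$, each with $\Phi(p-2\nu,j)$ vertices;*

(iii) *the relative interior points of these polytopes have $p-\nu$ positive components.*

**Corollary 1.** *If $A\in\mathcal{COP}^p$ and $\kappa(A)=k\ge1$, then $T(A)$ has at most $f(k)$ pieces. A polyhedral exposed face of $\mathcal{CP}^p$ of dimension $k$ has at most $f(k)$ extreme rays. For each $k$, both bounds are attained for all sufficiently large $p$.*

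**Proof.** The first bound follows from (7) with $j=0$. The exposed faces are the cones $\mathcal N(A)$, and the extreme rays of $\mathcal N(A)$ correspond to the points of $T(A)$. If the face is polyhedral, then $T(A)$ is finite and its points are its pieces. This gives the second bound.

For $k=\binom{a+1}{2}+2+b$ with $0\le b\le a$, let $G$ have $a+1$ vertices and $a-b$ edges, all incident with one vertex. Then $k(0,G)=k$ and $\iota(G)=2^a+2^b=f(k)$. For $k=1$, take the graph without vertices. It remains to apply Proposition 1 with $j=0$. $\square$

Let $V(k,p)$ be the largest number of minimal zeros of a matrix $A\in\mathcal{COP}^p$ with $\kappa(A)\le k$. For $k\ge1$, set

$$d=d(k):=\Big\lfloor\frac{\sqrt{8k+1}-3}{2}\Big\rfloor,\qquad q=q(k):=\Big\lfloor\frac d2\Big\rfloor,\qquad\beta=\beta(k):=\Big\lfloor\frac{f(k-2q)}{4^q}\Big\rfloor.\tag{11}$$

Here $d$ is the largest integer with $\binom{d+2}{2}\le k$. If $q=0$, then $k\le5$ and $\beta=k$. If $q\ge1$, then $\delta:=k-\binom{2q+2}{2}$ lies between $0$ and $4q+4$, and (6) gives

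$$\beta=\begin{cases}1,&0\le\delta\le2q,\\2,&2q+1\le\delta\le4q+1,\\3,&\delta=4q+2,\\4,&4q+3\le\delta\le4q+4.\end{cases}\tag{12}$$

**Theorem 2.** *Let $k\ge1$, and let $d,q,\beta$ be defined in (11).*

(i) *If $p\ge4d$, then $\Phi(p,d)\le V(k,p)\le\frac{10}{3}\Phi(p,d)$.*

(ii) *If $k$ is fixed and $p\to\infty$, then $V(k,p)=\beta\,p^q/q!+O(p^{q-1})$.*

**Proof.** Let $\kappa(A)\le k$. A piece of dimension $j$ gives $\kappa(A)\ge\binom{j+2}{2}$, so all pieces have dimension at most $d$. By Lemma 1(iv) and (5), the number of minimal zeros does not exceed

$$\sum_Q\Phi(p,\dim Q).\tag{13}$$

(i) Set $\rho_j:=2^{-j}\Phi(p,j)$. By Theorem 1, the sum (13) is at most $f(k)\max_{j\le d}\rho_j$. Since $k\le\binom{d+3}{2}-1$, formula (6) gives $f(k)\le\frac52\cdot2^d$. From (4), we calculate

$$\frac{\rho_{2i+1}}{\rho_{2i}}=\frac{p-2i}{p},\qquad\frac{\rho_{2i}}{\rho_{2i-2}}=\frac{(p-2i+2)(p-2i+1)}{4i(p-i)}.$$

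Let $2i\le d$, so that $p\ge8i$. The first ratio lies in $[3/4,1]$. For $i\ge1$, the second ratio is at least one, because $(p-2i)^2-4i(p-i)=p(p-8i)+8i^2\ge0$. Hence, $\max_{j\le d}\rho_j=\rho_{2q}\le\frac43\rho_d$, and the upper bound follows. The lower bound is Proposition 1 with $j=d$ and $\nu=0$.

(ii) There are at most $f(k)$ pieces of dimension less than $2q$, and they contribute $O(p^{q-1})$ to (13). For $j\in\{2q,2q+1\}$, we have

$$\Phi(p,j)=2^{j-2q}p^q/q!+O(p^{q-1}).$$

Apply Theorem 1 to the family of pieces of dimension at least $2q$, if it is non-empty. The integer $\sum2^{\dim Q-2q}$, taken over this family, is at most $f(k-2q)/4^q$, and hence at most $\beta$. This proves the upper bound.

For the lower bound, notice that there is a graph $G$ with

$$\nu\le3,\qquad k(2q,G)\le k,\qquad\iota(G)=\beta.\tag{14}$$

For $q=0$, it is given in the proof of Corollary 1. For $q\ge1$, in the four cases of (12), take the graph without vertices, one vertex, two adjacent vertices, and two non-adjacent vertices. The respective values of $k(2q,G)-\binom{2q+2}{2}$ are $0$, $2q+1$, $4q+2$, and $4q+3$. Proposition 1 now gives $V(k,p)\ge\beta\,\Phi(p-6,2q)$ for large $p$. $\square$

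## 4. The Number of Iterations of the Algorithm RLCoP-1

In this section, we first relate the runs of the algorithm to the zero sets studied above. We then find which of these zero sets occur outside exceptional sets of data.

### 4.1. Runs of the Algorithm

For a finite non-empty set $W\subset T$, let $\sigma(W)$ be the smallest positive component of its elements. Let $\Omega(W)$ consist of the points of $T$ whose $\ell_1$-distance from $\operatorname{conv}W$ is at least $\sigma(W)$. Put $\Omega(\emptyset):=T$ and $W_0:=\emptyset$. The algorithm ([5], Section 4.1) can be written as follows.

*Iteration # $m$, $m\ge0$.* If there is a vector $z$ such that

$$y_0\ge0,\qquad\mathcal B(z)\tau\ge0\ \ \forall\tau\in W_m,\qquad t^\top\mathcal B(z)t>0\ \ \forall t\in\Omega(W_m),\tag{15}$$

then STOP. The final step of [5] then produces a regularized problem or recognizes infeasibility.

Otherwise, choose a set $\Delta_m\subset\Omega(W_m)$ with $1\le|\Delta_m|\le n+2$, numbers $\gamma(\tau)>0$, and vectors $\lambda(\tau)\in\mathbb R^p_+$ such that the matrix

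$$Y_m:=\sum_{\tau\in\Delta_m}\gamma(\tau)\tau\tau^\top+\frac12\sum_{\tau\in W_m}\big(\lambda(\tau)\tau^\top+\tau\lambda(\tau)^\top\big)\tag{16}$$

satisfies $A_j\bullet Y_m=0$ for $j=1,\dots,n$ and $\eta_m:=A_0\bullet Y_m\le0$, and such that

$$P_+(\tau')\not\subset P_+(\tau)\qquad\forall\tau\in\Delta_m,\ \ \forall\tau'\in W_m.\tag{17}$$

Such a choice exists by [5]. If $\eta_m<0$, then STOP: the problem is infeasible. If $\eta_m=0$, set $W_{m+1}:=W_m\cup\Delta_m$.

A *run* is a sequence of admissible choices continued until the algorithm stops. Its *length* $m_*$ is the number of the last iteration. Thus, a problem satisfying the Slater condition has $m_*=0$.

Parts (ii) and (iii) of the next lemma are from [5].

**Lemma 3.**

(i) *If $t\in T$ and $P_+(\tau)\not\subset P_+(t)$ for all $\tau\in W$, then $t\in\Omega(W)$.*

(ii) *In every run, $W_{m_*}\subset T_{im}$.*

(iii) *If $X\neq\emptyset$ and $\operatorname{conv}T_{im}$ has $v$ vertices, then they all belong to $W_{m_*}$. Hence, $m_*\ge v/(n+2)$.*

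**Proof.** (i) The sum of the components with numbers outside $P_+(t)$ is zero at $t$. It is at least $\sigma(W)$ on $W$, and hence on $\operatorname{conv}W$.

(ii) Let $W_m\subset T_{im}$ and $z\in\mathcal Z$. By Lemma 1(i), formula (16) expresses $y_0\eta_m=\mathcal B(z)\bullet Y_m$ as a sum of non-negative terms. If $\eta_m=0$, they all vanish. Therefore, $\Delta_m\subset T_{im}$.

(iii) The same calculation with $y_0=1$ excludes $\eta_m<0$, so the run ends with a vector $z$ satisfying (15). By Theorem 1(ii) in [5], the non-strict version of (15) describes $\mathcal Z$ whenever $W_m\subset T_{im}$. Thus, $z\in\mathcal Z$, and $\Omega(W_{m_*})\cap T_{im}=\emptyset$. By (2) and Lemma 1(iv), each vertex of $\operatorname{conv}T_{im}$ is a minimal zero. A vertex outside $W_{m_*}$ would therefore belong to $\Omega(W_{m_*})$ by (i), which is impossible. $\square$

**Remark 1.** *The worst case is exponential for every fixed $n$. Take $A_1=\dots=A_n=0$ and $A_0$ from Proposition 1 with $\nu=0$ and $j=2i$. We have $\Phi(p,2i)\ge\binom{p-i}{i}$, and $\sum_i\binom{p-i}{i}$ is the $(p+1)$-st Fibonacci number. Hence, for a suitable $i$, every run has length at least $\varphi^{p-1}/(p(n+2))$, where $\varphi=(1+\sqrt5)/2$.*

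### 4.2. Zero Sets Outside Exceptional Sets of Data

Call a non-zero matrix $Y\in\mathcal N(A)$ *basic for $A$* if it is a combination, with positive coefficients, of $\kappa(A)$ linearly independent matrices $\tau\tau^\top$, $\tau\in T(A)$. The following two propositions are proved in Appendices A.4 and A.5.

**Proposition 2.**

(i) *Let $s\ge0$ be an integer. For all data outside a semialgebraic set of codimension at least $s+1$, every non-zero $z\in\mathcal Z$ satisfies $\kappa(\mathcal B(z))\le n+s$.*

(ii) *For all data outside a semialgebraic set of codimension at least two, the following holds: if $z\in\mathcal Z$ and $Y\in\mathcal{CP}^p$ are non-zero and $A_j\bullet Y=0$ for $j=0,\dots,n$, then $Y$ is basic for $\mathcal B(z)$.*

**Proposition 3.** *In the setting of Proposition 1, suppose that either*

(a) *$p\ge n+\nu+1$, or*

(b) *$\nu=0$, $p\ge j+2$, and $n+1<\binom{j+3}{2}$.*

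*Then there is a semialgebraic set of irregular problems, of codimension at most $\max\{1,k(j,G)-n\}$, each of which has $T_{im}=T(A)$ for some $A\in\mathcal M(j,G)$.*

Before returning to the algorithm, we record a consequence for the *active* index sets $T(\mathcal A(x))$ of generic problems.

**Corollary 2.** *For all data outside a semialgebraic set of positive codimension, and for every $x\in X$, the set $T(\mathcal A(x))$ is a union of at most $f(n)$ polytopes of dimension at most $d(n)$. For each $n$ and all large $p$, there is a non-empty open set of data for which some feasible point has exactly $f(n)$ active indices.*

**Proof.** The first statement follows from Proposition 2(i) with $s=0$ and Corollary 1. For the second, take the set $\mathcal M(0,G)$ from the proof of Corollary 1 with $k=n$. It contains a smooth manifold of dimension $N-n$. With $A$ ranging over this manifold, consider the map

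$$(A,x,A_1,\dots,A_n)\mapsto\Big(A-\sum_jx_jA_j,\ A_1,\dots,A_n\Big).$$

It is a submersion wherever $A_1,\dots,A_n$ span a complement to the tangent space at $A$. Hence, its image contains an open set. $\square$

### 4.3. Bounds on the Length of a Run

Our first result concerns all runs.

**Theorem 3.** *Let $s\ge1$ be an integer, and let $d,q,\beta$ be defined by (11) with $k=n+s$.*

(i) *For every feasible problem outside a semialgebraic set of codimension at least $s+1$, every run satisfies*

$$m_*\le f(k)\max_{j\le\min\{d,\,p-1\}}\Phi(p,j).$$

*For fixed $n$ and $s$, the right-hand side is $O(p^q)$.*

(ii) *If $p\ge d+2$, there is a semialgebraic set of irregular problems, of codimension at most $s$, on which every run satisfies $m_*\ge\Phi(p,d)/(n+2)$. For fixed $n,s$ and all large $p$, the same statement holds with $\beta\,\Phi(p-6,2q)$ in place of $\Phi(p,d)$.*

**Proof.** (i) Since $X\neq\emptyset$, we can choose $\bar z\ne0$ in (2). Outside the exceptional set of Proposition 2(i), we get $T_{im}=T(A)$ with $\kappa(A)\le k$.

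By (17) and Lemma 3(ii), each of the iterations $0,\dots,m_*-1$ adds a point of $T(A)$ whose support has not occurred before. The support is constant on the relative interior of each face of a piece. Hence, by (5),

$$m_*\le\sum_Q2^{\dim Q}\,\Phi(p,\dim Q).$$

It remains to apply Theorem 1 with $j=0$.

(ii) For the first statement, apply Proposition 3(b) with $j=d$, which is possible since $n+1\le k<\binom{d+3}{2}$. For the second, apply Proposition 3(a) with $j=2q$ and the graph from (14). In both cases, $k(j,G)\le n+s$, so the codimension is at most $s$. The bounds follow from Proposition 1(ii) and Lemma 3(iii). $\square$

We now answer the question posed in the Introduction. Let $M(n,p)$ be the least integer $m$ such that every problem outside some semialgebraic set of codimension at least two has a run of length at most $m$. Feasibility is not assumed here.

**Theorem 4.** *Let $d,q,\beta$ be defined by (11) with $k=n+1$.*

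(i) *If $n\le4$, then $M(n,p)\le2$ for all $p$.*

(ii) *If $n\ge5$ is fixed and $p\to\infty$, then*

$$M(n,p)=\frac{\beta}{(n+2)\,q!}\,p^q+O(p^{q-1}).$$

(iii) *For all $n$ and all $p\ge4d$,*

$$\frac{\Phi(p,d)}{n+2}\le M(n,p)\le\frac{10}{3}\cdot\frac{\Phi(p,d)}{n+2}+2.$$

**Proof.** The lower bounds follow from Theorem 3(ii) with $s=1$, since a set of codimension one is not contained in a set of codimension two. For the upper bounds, we will show that

$$M(n,p)\le1+\Big\lceil\frac{V(n+1,p)}{n+2}\Big\rceil.\tag{18}$$

Statements (ii) and (iii) then follow from Theorem 2. If $n\le4$, all pieces counted in (13) are points or segments. Theorem 1 then gives $V(n+1,p)\le f(n+1)=n+1$, and (i) follows.

Take data outside the exceptional sets of Proposition 2, with $s=1$. We may suppose that no run stops at Iteration #0. An admissible choice at this iteration then gives a non-zero matrix $Y\in\mathcal{CP}^p$ orthogonal to $A_0,\dots,A_n$.

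The convex cone $\{(A_0\bullet U,\dots,A_n\bullet U):U\in\mathcal{CP}^p\}$ does not contain the point $(-1,0,\dots,0)$. Otherwise, Carathéodory's theorem would give an admissible choice with $\eta_0<0$. Separating this point from the cone, we obtain a non-zero vector $z\in\mathcal Z$. Put $A:=\mathcal B(z)$.

By Proposition 2, $\kappa(A)\le n+1$ and $Y$ is basic for $A$. Thus,

$$Y=\sum_{\tau\in W_1}\gamma(\tau)\tau\tau^\top,\qquad\gamma(\tau)>0,$$

where $W_1\subset T(A)$ and the matrices $\tau\tau^\top$, $\tau\in W_1$, form a basis of $\operatorname{span}\mathcal N(A)$. Take $\Delta_0:=W_1$.

Suppose that Iteration #$m$, $m\ge1$, is reached with $W_1\subset W_m\subset T(A)$. If $W_m$ contains all minimal zeros of $A$, then $T(A)\subset\operatorname{conv}W_m$. In this case, $z$ satisfies (15), and the algorithm stops.

If the algorithm does not stop, let $\Delta_m$ consist of $n+2$ minimal zeros outside $W_m$, or of all of them if fewer remain. Minimality gives (17), and Lemma 3(i) gives $\Delta_m\subset\Omega(W_m)$. For small $\varepsilon>0$,

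$$Y-\varepsilon\sum_{\tau\in\Delta_m}\tau\tau^\top=\sum_{\tau\in W_1}\gamma'(\tau)\tau\tau^\top\quad\text{with all }\gamma'(\tau)>0.$$

Hence, $Y_m:=Y$ has the form (16), with $\lambda(\tau)=\gamma'(\tau)\tau$ on $W_1$ and $\lambda(\tau)=0$ elsewhere. The choice is admissible. Since $A$ has at most $V(n+1,p)$ minimal zeros, this run proves (18). $\square$

For the first values of $n$, Theorem 4(ii) gives the following leading terms of $(n+2)M(n,p)$.

| $n$ | 5–7 | 8–10 | 11 | 12–13 | 14–18 | 19–23 | 24 | 25–26 |
|---|---|---|---|---|---|---|---|---|
| Leading term | $p$ | $2p$ | $3p$ | $4p$ | $p^2/2$ | $p^2$ | $3p^2/2$ | $2p^2$ |

**Remark 2.** *The proof of Theorem 3 uses only condition (17) and the conclusions of Lemma 3(ii),(iii). It therefore applies to the algorithms RLCoP-2 and RLCoP-3 of [5], provided that (17) is imposed at their iterations.*

**Remark 3.** *The problems constructed in Proposition 3 have a single feasible point. The lower bounds thus measure the cost of listing the vertices of $\operatorname{conv}T_{im}$, which the stopping test (15) requires. They do not apply to regularization methods that avoid this list.*

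## 5. Conclusions

We have shown that the dimension of the conjugate face bounds the number of pieces of the zero set of a copositive matrix, sharply and independently of the order $p$. For fixed dimension, we also found the leading term of the maximal number of minimal zeros as $p\to\infty$. Consequently, for fixed $n$, the algorithm RLCoP-1 needs polynomially many iterations on typical irregular problems, although its worst case is exponential. The exact exponent is $\lfloor(\sqrt{8n+9}-3)/4\rfloor$, which grows like $\sqrt{n/2}$.

The uniform estimate in Theorem 2 requires $p\ge4d$. The maximal number of minimal zeros of a copositive matrix with no restriction on $\kappa(A)$ is not determined here.

## Appendix A

### Appendix A.1.

Here we prove Lemma 1. Statement (i) is the first-order optimality condition at the minimizer $\tau$ of $t^\top At$ over $\mathbb R^p_+$.

Let $\bar t\in T(A)$ and $S:=P_+(\bar t)$. If $t\in T(A)$ and $P_+(t)\subset S$, then $\bar t^\top At=t^\top A\bar t=0$ by (i). Since $At\ge0$, we get $(At)_l=0$ for $l\in S$. The converse inclusion is evident, so the two sets described in (3) coincide for this $S$. Every non-empty convex subset of $T(A)$ has a point whose support contains the supports of all its points. It therefore lies in one of these finitely many polytopes, which proves (ii).

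For distinct pieces, there are $t\in Q$ and $t'\in Q'$ with $t^\top At'>0$. Otherwise, $\operatorname{conv}(Q\cup Q')$ would lie in $T(A)$. A positive term $t_l(At')_l$ gives (iii).

By (3), a piece is the face of $\operatorname{conv}T(A)$ defined by the equations $t_l=0$, $l\notin S$. Hence, the vertices of the pieces are exactly the vertices of $\operatorname{conv}T(A)$. In a polytope given by linear equations and non-negativity constraints, a point is a vertex if and only if no other point has its support contained in that of this point. Together with the first equality in (3), this proves (iv).

### Appendix A.2.

Here we prove Lemma 2. Put $x:=f(k)$ and $y:=f(k+h)$. We may suppose that $y<2x$, and we have to show that $y-x\ge2^{h-1}$.

Let $2^a\le x<2^{a+1}$. The gaps of the sequence between $2^a$ and $2^{a+1}$ are the first $a+1$ terms of $1,1,2,4,\dots$. Any $h$ consecutive gaps among them have sum at least $2^{h-1}$. This settles the case $y\le2^{a+1}$.

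Otherwise, $2^{a+1}<y<2x$. Then $x=2^a+2^b$ and $y=2^{a+1}+2^{b'}$ with $b'\le b<a$, and $h=(a-b)+(b'+1)$. If $b'=b$, then $h=a+1$ and $y-x=2^a$. If $b'<b$, then $h\le a$ and $y-x>2^a-2^b\ge2^{a-1}$. The required inequality holds in both cases.

### Appendix A.3.

Here we prove Proposition 1. Let $C\subset\mathbb R^j$ be a simple $j$-polytope with at most $p-2\nu$ facets and $\Phi(p-2\nu,j)$ vertices. Set $r:=j+\nu+1$, and consider the simple polytope $R:=C\times[0,1]^\nu$, with coordinates $(\xi,u)$.

Define affine functions $\ell_1,\dots,\ell_p$ as follows. Put $\ell_a:=u_a$ and $\ell_{\nu+a}:=1-u_a$ for $a=1,\dots,\nu$. Then list one slack function for each facet of $C$, and let the remaining functions be equal to one. The vectors $(\ell_1,\dots,\ell_p)(\xi,u)$ span an $r$-dimensional subspace $K_0\subset\mathbb R^p$. After normalization, they identify $R$ projectively with $K_0\cap T$.

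Each vertex of $K_0\cap T$ has exactly $r-1$ zero components, and the corresponding coordinate functions are linearly independent on $K_0$. Hence, for every $r$-dimensional subspace $K$ close to $K_0$, the polytope $K\cap T$ has the same combinatorial type and the same supports of faces. Its vertices depend continuously on $K$.

Number the vertices of $G$ by $1,\dots,\nu$, and put $E:=E(G)\cup\{\{a,\nu+a\}:a=1,\dots,\nu\}$. Let $\mathcal M(j,G)$ consist of the matrices $A=H+\Gamma$ such that

- $H$ is positive semidefinite, and its kernel $K$ lies in a small open semialgebraic neighborhood of $K_0$ among the $r$-dimensional subspaces;
- $\Gamma\in\mathcal S^p$ has positive entries in the positions from $E$ and zero entries elsewhere.

These matrices are copositive, and

$$T(A)=\{t\in K\cap T:\ t_at_b=0\ \ \forall\{a,b\}\in E\}.$$

For $K=K_0$, this set corresponds to the union of the faces $C\times\{u\}$, where $u$ runs over the incidence vectors of the independent sets of $G$. For nearby $K$, it is the union of the corresponding faces of $K\cap T$. This proves (ii) and (iii).

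The quadratic forms on $K_0$ correspond to the polynomials of degree at most two in $(\xi,u)$. Their space has a basis consisting of two groups:

- the $|E|$ products $\ell_a\ell_b$, $\{a,b\}\in E$, which vanish on the zero set;
- the monomials $1$, $\xi_i$, $\xi_i\xi_{i'}$, $u_a$, $\xi_iu_a$, and $u_au_b$, where $a\ne b$ and $\{a,b\}\notin E(G)$.

The second group is linearly independent on the zero set. To see this, substitute the incidence vectors of the independent sets of size zero, one, and two, in this order.

Therefore, for $K=K_0$, three properties hold: the zeros span $K$; the matrices $\tau\tau^\top$ span a space of dimension at least $\binom{r+1}{2}-|E|$; and the forms $t_at_b$, $\{a,b\}\in E$, are linearly independent on $K$. All three persist for nearby $K$, by continuity. Since these $|E|$ forms vanish on $T(A)$, we obtain $\kappa(A)=\binom{r+1}{2}-|E|=k(j,G)$.

Finally, $A$ determines $K=\operatorname{span}T(A)$. The restriction of its quadratic form to $K$ determines $\Gamma$, and hence $H$. The positive semidefinite matrices of corank $r$ form a manifold of dimension $N-\binom{r+1}{2}$. Thus,

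$$\dim\mathcal M(j,G)=N-\binom{r+1}{2}+|E|=N-k(j,G).$$

### Appendix A.4.

Here we prove Proposition 2. Put $\Sigma_k:=\{A\in\mathcal{COP}^p:\kappa(A)=k\}$. We first verify the estimate (cf. [18])

$$\dim\Sigma_k\le N-k.\tag{A1}$$

The map $(A,Y)\mapsto A-Y$ is injective on the pairs with $A\in\mathcal{COP}^p$ and $Y\in\mathcal N(A)$. Indeed, if $A-Y=A'-Y'$, then

$$\|A-A'\|^2=(A-A')\bullet(Y-Y')=-A\bullet Y'-A'\bullet Y\le0.$$

Hence, these pairs form a semialgebraic set of dimension at most $N$. Its fibers over $\Sigma_k$ have dimension $k$, which gives (A1).

(i) For a unit vector $z\in\mathbb R^{n+1}$ and a matrix $A$, the data with $\mathcal B(z)=A$ form an affine space of dimension $nN$. Let $A$ range over the sets $\Sigma_k$ with $k\ge n+s+1$. By (A1), the exceptional data have dimension at most

$$n+(N-n-s-1)+nN=(n+1)N-s-1.$$

(ii) Let $A\in\Sigma_k$, $k\ge1$. By Carathéodory's theorem, every $Y\in\mathcal N(A)$ is a non-negative combination of linearly independent generators $\tau\tau^\top$. Extend them to a basis of generators and increase all coefficients slightly. This shows that the basic matrices are dense in $\mathcal N(A)$.

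The non-basic matrices therefore form a semialgebraic set of dimension at most $k-1$, invariant under positive scaling. By (A1), the pairs $(A,Y)$ with $Y\in\mathcal N(A)$ non-basic and $\|Y\|=1$ form a set of dimension at most $N-2$.

Fix such a pair and a unit vector $z$. The data with $\mathcal B(z)=A$ and $A_j\bullet Y=0$, $j=0,\dots,n$, form an affine space of dimension $n(N-1)$. Hence, the exceptional data have dimension at most

$$(N-2)+n+n(N-1)=(n+1)N-2.$$

### Appendix A.5.

Here we prove Proposition 3. Write $k:=k(j,G)$. For $A\in\mathcal M(j,G)$, consider the subspace

$$\Lambda(A):=\{D\in\mathcal S^p:\ (D\tau)_l=0\ \ \forall\tau\in T(A),\ \forall l\in P_+(\tau)\}.$$

Let us show that its codimension is at least $n+1$.

In case (a), a zero with $p-\nu$ positive components gives $p-\nu\ge n+1$ equations. They are linearly independent already on the diagonal matrices.

In case (b), the zeros with full support span a subspace of dimension $j+1$, and every $D\in\Lambda(A)$ annihilates it. Hence, the codimension is at least

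$$p+(p-1)+\dots+(p-j)\ge\binom{j+3}{2}-1\ge n+1.$$

Now consider the tuples $(A,Y,A_1,\dots,A_n,x)$ with

$$A\in\mathcal M(j,G),\quad Y\in\operatorname{relint}\mathcal N(A),\quad\|Y\|=1,\quad A_1,\dots,A_n\in Y^\perp,\quad x\in\mathbb R^n,$$

subject to two conditions:

(C1) $A_1,\dots,A_n$ are linearly independent modulo $\Lambda(A)$;

(C2) the functionals $U\mapsto A_i\bullet U$, $i=1,\dots,n$, have rank $\min\{n,k-1\}$ on $\operatorname{span}\mathcal N(A)$.

The subspace $\Lambda(A)$ lies in $Y^\perp$ and has codimension at least $n$ there. Thus, for fixed $(A,Y)$, each condition holds on a dense open subset of $(Y^\perp)^n$. The tuples form a semialgebraic set of dimension

$$(N-k)+(k-1)+n(N-1)+n=(n+1)N-1.\tag{A2}$$

To each tuple, assign the problem with $A_0:=A-\sum_ix_iA_i$. Then $x\in X$, so $T_{im}\subset T(A)$. For any $z\in\mathcal Z$, the functional $U\mapsto\mathcal B(z)\bullet U$ is non-negative on $\mathcal N(A)$ and vanishes at its relative interior point $Y$. It therefore vanishes on the whole of $\mathcal N(A)$. Hence, $T_{im}=T(A)\ne\emptyset$, and the problem is irregular.

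If $x'\in X$, then $\mathcal A(x')\in\Lambda(A)$ by Lemma 1(i). Since also $A\in\Lambda(A)$, condition (C1) gives $x'=x$. Thus, the data determine $x$ and $A$. By (C2), the matrix $Y$ lies on the unit sphere of a subspace of dimension $\max\{1,k-n\}$ that is determined by the data.

The fibers of our assignment therefore have dimension at most $\max\{1,k-n\}-1$. By (A2), its image has codimension at most $\max\{1,k-n\}$, as required.
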